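# A Short Proof of the Error Bound for Distributed Robust Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The D4R algorithm estimates a low-rank coefficient matrix from data that are spread over several machines and contain corrupted responses. Its main guarantee was proved by limiting the number of clean observations that each machine mistakes for outliers, which requires concentration over subsets of rows. We give a shorter proof that never counts these observations. A single exponential moment shows that their total effect is absorbed by the contraction of the algorithm. The proof is self-contained and gives the original rate, confidence level and number of rounds under the original assumptions. It also shows that the thresholds need not depend on the local numbers of outliers.

## 1 Introduction

When multivariate data are stored on many machines and some responses are corrupted, an estimator must remove the outliers without pooling the data. A standard model for such data (She & Chen, 2017) is

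$$y_i=B^{*\top}x_i+\sqrt N\,c_i^*+\xi_i\quad(i=1,\dots,N),\qquad\text{or}\qquad Y=XB^*+\sqrt N\,C^*+\mathcal E. \tag{1}$$

Here $B^*\in\mathbb R^{p\times q}$ has low rank, $C^*$ has few nonzero rows, and $\mathcal E$ is noise. Each of $m$ machines holds $n=N/m$ observations.

The D4R algorithm alternates local hard thresholding of residuals with a central rank-constrained update. Its main theorem bounds the Frobenius error after a prescribed number of rounds. This is Theorem 4 of Anonymous (2026), which we call the D4R paper and whose numbering we use. The same statement appears as Theorem 5 of Hu et al. (2026).

The difficulty is that thresholding also discards some clean observations, and which ones it discards depends on the data. The only earlier proof we know, in Appendices B and C of the D4R paper, treats this as a question of sparsity. It bounds the design uniformly over small subsets of rows on each machine, and deduces by contradiction that false detections are few. It then bounds the error of each local contamination estimate and sums these errors. A second bound over subsets, now of the whole sample, transfers the result to the gradient. Machines without outliers form a separate case.

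We replace this chain by one fact. With high probability, every $V\in\mathbb R^{p\times q}$ admits a vector $h\in[0,\infty)^N$ with

$$\|V^\top x_i\|_2\le K\sqrt{\log N}\,\|V\|_F+h_i\quad(i\in[N]),\qquad \|h\|_2\le K\sqrt{p+\log n}\,\|V\|_F, \tag{2}$$

where $K$ is a constant. Take $V$ to be the current estimation error. A discarded clean residual then has norm at most $2h_i$. The vector $h$ is small enough that the operator norm of the whole design controls its effect, however many observations are discarded.

Our **contributions** are the following. 1) We prove the full D4R theorem with no bound on the number of false detections, no union bound over subsets, and no special case for clean machines. 2) We derive (2) and all other probabilistic estimates from one elementary lemma on convex functions. 3) We allow a wider range of thresholds, including a single threshold shared by all machines.

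**Notations.** We write $[N]=\{1,\dots,N\}$, $a\vee b=\max\{a,b\}$ and $z_+=z\vee0$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The matrix $X_J$ consists of the rows of $X$ indexed by $J$. For a real random variable, $\|\zeta\|_{\psi_2}=\inf\{L>0:\mathbb E e^{\zeta^2/L^2}\le2\}$. The symbol $\lesssim$ hides a factor depending only on the constants $C_L,C_U$ of Assumption 1.

## 2 Related Work

**Low-rank and Distributed Estimation.** Our treatment of the central update follows the D4R paper. It combines the basic inequality for rank-constrained least squares (Bunea et al., 2011) with the comparison of local and global covariances used for surrogate losses (Jordan et al., 2019; Chen et al., 2022). The covariance and noise estimates are also standard. What we change is the analysis of the thresholding step.

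**Hard Thresholding under Contamination.** She & Owen (2011) relate thresholding in the mean-shift model to M-estimation, and we adopt their view of the retained residual as a robust score. Bhatia et al. (2015) analyze residual thresholding through eigenvalue bounds over subsets of rows. For sparse regression, Ndaoud (2020) uses geometrically decreasing thresholds and proves by induction both an error envelope and a bound on false selections. We borrow the envelope and omit the second bound. Liu & Yang (to appear) and Liu et al. (2026) develop related methods for contaminated scalar responses, in centralized and distributed settings respectively.

**Regular and Peaky Parts.** Splitting a random vector into a bounded part and a part of small Euclidean norm is a known idea. Mendelson (2010, Theorem C) obtains such a decomposition for general function classes by chaining, and (2) is a simple statement of the same type. We prove it directly by summing excesses over a fixed level. This convex device is familiar from conditional value-at-risk (Rockafellar & Uryasev, 2000).

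## 3 D4R Framework

Let $\operatorname{rank}(B^*)\le r$, where $r\ge1$. The index sets $\mathcal I_1,\dots,\mathcal I_m$ of the machines partition $[N]$ into blocks of size $n$. Put $S=\{i:c_i^*\ne0\}$ and $o_k=|S\cap\mathcal I_k|$, and let $O$ be a fixed integer with $\sum_ko_k\le O$. The D4R paper takes equality here. The support and values of $C^*$ may depend arbitrarily on $(X,\mathcal E)$. Define

$$\hat\Sigma=X^\top X/N,\qquad \hat\Sigma_1=X_{\mathcal I_1}^\top X_{\mathcal I_1}/n.$$

The algorithm starts from any $B^{(0)}$. Given $B^{(t)}$, machine $k$ discards its large residuals using a threshold $\lambda_k^{(t)}$:

$$R_i=\psi_{\tau_i}\big(y_i-B^{(t)\top}x_i\big),\qquad \psi_\tau(z)=z\,\mathbf 1(\|z\|_2<\tau),\qquad \tau_i=\sqrt N\lambda_k^{(t)}\quad(i\in\mathcal I_k). \tag{3}$$

The matrix $R$ with rows $R_i^\top$ equals $Y-XB^{(t)}-\sqrt N C^{(t)}$, where $C^{(t)}$ is the contamination estimate of the D4R paper. Machine 1 collects $G=X^\top R/N$ and computes

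$$B^{(t+1)}\in\operatorname*{arg\,min}_{\operatorname{rank}(B)\le r}\big\|\hat\Sigma_1^{1/2}\big(B-B^{(t)}-\hat\Sigma_1^{-1}G\big)\big\|_F^2. \tag{4}$$

This is problem (11) of that paper, with the pseudo-response substituted. We write $e_t=\|B^{(t)}-B^*\|_F$.

## 4 Theoretical Analysis

We work under the two assumptions of the D4R paper.

**Assumption 1.** *We have $x_i=\Sigma^{1/2}z_i$, where the $z_i$ are i.i.d., centered, isotropic and 1-sub-Gaussian: $\mathbb E e^{v^\top z_i}\le e^{\|v\|_2^2/2}$ for all $v$. The eigenvalues of $\Sigma$ lie in $[C_L,C_U]\subset(0,\infty)$. The matrix $\mathcal E$ is independent of $X$, and its entries are independent and centered with $\psi_2$-norm at most $\sigma$.*

**Assumption 2.** *For a sufficiently large constant $C_0$, depending only on $C_L$ and $C_U$,*

$$N\ge C_0\big(m(p+\log n)+r(p+q)+O\log N\big).$$

Fix $\epsilon\in(0,1)$, and abbreviate $d=p+\log n$, $\ell=\log N$ and $s=\sigma\sqrt{q+\ell}$. The contraction scale, the target rate and an auxiliary quantity are

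$$\rho=\sqrt{\frac dn}+\frac{O\ell}N,\qquad \Delta=\sigma\left(\sqrt{\frac{r(p+q+\log(2/\epsilon))}N}+\frac{O(q+\ell)}N\right),\qquad \eta=\frac{d+O\ell}N.$$

Assumption 2 gives $d/n\le1/C_0$ and $O\ell/N\le 1/C_0$. Hence

$$\eta\le\rho,\qquad \frac{mp+O\ell}N\le\rho,\qquad \rho\le\frac2{\sqrt{C_0}}. \tag{5}$$

We begin with a single round.

**Proposition 3.** *Under Assumptions 1 and 2, there are constants $K,K_1\ge1$, depending only on $C_L$ and $C_U$, and an event $\Omega$ of probability at least $1-\epsilon-4/n$, determined by $(X,\mathcal E)$, on which the following holds for every $t$. If*

$$\sqrt N\lambda_k^{(t)}\ge2K\big(\sqrt\ell\,e_t+s\big)\quad\text{for all }k\in[m], \tag{6}$$

*then*

$$e_{t+1}\le K_1\Big(\rho e_t+\Delta+\Big(\eta\sum_{k}o_k(\lambda_k^{(t)})^2\Big)^{1/2}\Big). \tag{7}$$

The last term in (7) accounts for the corrupted observations. False detections contribute only to the term $\rho e_t$. Iterating (7) gives the main theorem.

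**Theorem 4.** *There is a constant $a_0$, depending only on $C_L$ and $C_U$, with the following property. Fix $a\ge a_0$ and $A\ge a_0a$, and let Assumptions 1 and 2 hold with $C_0\ge4A^4$. Put $g_t=(A\rho)^te_0$, and suppose that for all $k\in[m]$ and $t\ge0$,*

$$a_0\Big\{\sqrt\ell\,(g_t+\Delta)+s\Big\}\le\sqrt N\lambda_k^{(t)}\le a\Big\{\sqrt{\frac p{o_k\vee1}+\ell}\;(g_t+\Delta)+s\Big\}. \tag{8}$$

*Then, with probability at least $1-\epsilon-4/n$, we have $e_t\le g_t+A\Delta$ for all $t\ge0$. On the same event,*

$$\|B^{(T)}-B^*\|_F\le(A+1)\,\sigma\left(\sqrt{\frac{r(p+q+\log(2/\epsilon))}N}+\frac{O(q+\log N)}N\right) \tag{9}$$

*for every nonnegative integer $T\ge2T_0$, where*

$$T_0=\frac{\log(e_0/\sigma)+\log N-\log\big(\sqrt{Nr(p+q)}+O\log N+qO\big)}{\log N-\log\big(\sqrt{Nm(p+\log n)}+O\log N\big)}.$$

The schedule (18) of the D4R paper takes $\sqrt N\lambda_k^{(t)}$ of the order of the right-hand brace in (8), with $\sigma(\sqrt q+\sqrt\ell)\in[s,\sqrt2s]$ in place of $s$. As in the original proof, its implied constants are understood to be sufficiently large. Every such schedule satisfies (8). With $a$ and $A$ chosen in terms of $C_L$ and $C_U$, Theorem 4 therefore contains the original theorem, with $c=1$ and $c'=4$ in its probability bound.

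The lower end of (8) is an additional valid choice. It is the same on every machine and involves none of the $o_k$.

The constant bound on the number of rounds follows as well.

**Corollary 5.** *In the setting of Theorem 4, suppose that $e_0/\sigma\le N^{\alpha_1}$ and $mp\vee O\le N^{\alpha_2}$, where $\alpha_1>0$ and $0<\alpha_2<1$. Then $T_0$ is bounded above by a constant depending only on $\alpha_1$ and $\alpha_2$.*

Appendix A proves these results deterministically on $\Omega$. Appendix B constructs $\Omega$.

## 5 Conclusion

The D4R error bound does not require the estimated contamination to be sparse. It is enough that the wrongly discarded residuals have small total norm, and one exponential moment shows that they do. This shortens the proof and removes the local outlier counts from the thresholds. The thresholds still depend on $\sigma$, $O$ and the initial error, and we have not studied data-driven tuning.

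## References

Anonymous. D4R: Communication-efficient robust reduced-rank regression for distributed data. Submission to ICLR 2027, 2026.

Kush Bhatia, Prateek Jain, and Purushottam Kar. Robust regression via hard thresholding. arXiv:1506.02428, 2015.

Florentina Bunea, Yiyuan She, and Marten H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *The Annals of Statistics*, 39(2):1282–1309, 2011.

Canyi Chen, Wangli Xu, and Liping Zhu. Distributed estimation in heterogeneous reduced rank regression: With application to order determination in sufficient dimension reduction. *Journal of Multivariate Analysis*, 190:104991, 2022.

Zhaojun Hu, Yifan Gu, and Jirong Deng. Communication-efficient robust reduced-rank regression for distributed data. arXiv:2612.33796, 2026.

Michael I. Jordan, Jason D. Lee, and Yun Yang. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114(526), 2019.

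Shixiang Liu and Hanming Yang. Adversarial contamination meets hard thresholding: An iterative algorithm with signal adaptivity and minimax optimality. *Statistica Sinica*, to appear. doi:10.5705/ss.202025.0224.

Shixiang Liu, Delin Zhao, and Hanming Yang. Distributed learning with adversarial contamination: An efficient and optimal approach based on dynamic regularization. *Statistics and Computing*, 36(4):150, 2026.

Shahar Mendelson. Empirical processes with a bounded $\psi_1$ diameter. arXiv:1005.0816, 2010.

Mohamed Ndaoud. Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.

R. Tyrrell Rockafellar and Stanislav Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

Yiyuan She and Kun Chen. Robust reduced-rank regression. *Biometrika*, 104(3):633–647, 2017.

Yiyuan She and Art B. Owen. Outlier detection using nonconvex penalized regression. *Journal of the American Statistical Association*, 106(494):626–639, 2011.

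Roman Vershynin. *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press, 2018.

## A Proofs of Main Results

By Lemma B.2, there are a constant $K\ge1$ and an event $\Omega$ of probability at least $1-\epsilon-4/n$ on which the decomposition (2) holds for every $V$, and

$$\|\hat\Sigma-\hat\Sigma_1\|_2\lesssim\rho,\qquad \hat\Sigma_1\succeq\tfrac12C_LI_p,\qquad \|X\|_2\lesssim\sqrt N, \tag{A.1}$$

$$\max_i\|\xi_i\|_2\le Ks,\qquad \sqrt r\,\|X^\top\mathcal E\|_2\lesssim N\Delta. \tag{A.2}$$

We work on $\Omega$ throughout. Steps 1 and 2 prove Proposition 3.

### A.1 Step 1: Thresholding on the local machines

Assume (6). Let $D=B^*-B^{(t)}$, and let $u_i=D^\top x_i+\xi_i$ be the residual without contamination. Take $h$ from (2) applied to $D$. Then (A.2) and (6) give

$$\|u_i\|_2\le\tau_i/2+h_i,\qquad \|h\|_2\le K\sqrt d\,e_t.$$

Write $R=XD+\mathcal E+W$. By (3), the rows of $W$ are $w_i=\psi_{\tau_i}(u_i+\sqrt Nc_i^*)-u_i$. They satisfy

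$$\|w_i\|_2\le2h_i+2\tau_i\mathbf 1(i\in S). \tag{A.3}$$

Indeed, if $i\in S$, then $\|w_i\|_2\le\tau_i+\|u_i\|_2\le\frac32\tau_i+h_i$. If $i\notin S$, then $w_i=0$ unless $\|u_i\|_2\ge\tau_i$. In that case $h_i\ge\tau_i/2$, so $\|w_i\|_2=\|u_i\|_2\le2h_i$.

Now let $V\in\mathbb R^{p\times q}$ be arbitrary. Apply (2) to $V$ and take the Euclidean norm over $i\in S$. This gives

$$\|X_SV\|_F\le K(\sqrt{O\ell}+\sqrt d)\|V\|_F\lesssim\sqrt{N\eta}\,\|V\|_F.$$

By (A.3) and Cauchy–Schwarz,

$$\begin{aligned}\frac{\langle XV,W\rangle}N&\le\frac2N\|XV\|_F\|h\|_2+\frac2N\|X_SV\|_F\Big(\sum_{i\in S}\tau_i^2\Big)^{1/2}\\&\lesssim\Big(\rho e_t+\Big(\eta\sum_ko_k(\lambda_k^{(t)})^2\Big)^{1/2}\Big)\|V\|_F.\end{aligned} \tag{A.4}$$

The second line uses $\|X\|_2\lesssim\sqrt N$ and $\sqrt{d/N}\le\rho$.

### A.2 Step 2: The update on the central machine

Take $V=B^{(t+1)}-B^*$ and $Z=\hat\Sigma_1^{-1}G-D$. Since $B^*$ is feasible in (4), we have $\|\hat\Sigma_1^{1/2}(V-Z)\|_F^2\le\|\hat\Sigma_1^{1/2}Z\|_F^2$. Expanding the square gives

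$$\tfrac12\langle V,\hat\Sigma_1V\rangle\le\langle V,G-\hat\Sigma_1D\rangle=\langle V,(\hat\Sigma-\hat\Sigma_1)D\rangle+\frac{\langle V,X^\top\mathcal E\rangle}N+\frac{\langle XV,W\rangle}N.$$

By (A.1), the left side is at least $\frac14C_L\|V\|_F^2$, and the first term on the right is $\lesssim\rho e_t\|V\|_F$. Since $\operatorname{rank}(V)\le2r$, the second term is at most $\sqrt{2r}\,\|V\|_F\|X^\top\mathcal E\|_2/N$, which is $\lesssim\Delta\|V\|_F$ by (A.2). The third term is bounded by (A.4). Dividing by $\|V\|_F=e_{t+1}$, when it is nonzero, proves Proposition 3. □

### A.3 Step 3: Iteration over the rounds

*Proof of Theorem 4.* Set $M=3K_1$ and $a_0=3KM$. By (5) and $C_0\ge4A^4$, we have $A^2\rho\le1$. In particular, $Ma\rho\le1$.

Put $\gamma=s\sqrt{\eta O/N}$. The upper bound in (8), Minkowski's inequality and (5) give

$$\Big(\eta\sum_ko_k(\lambda_k^{(t)})^2\Big)^{1/2}\le a\sqrt{\eta\,\frac{mp+O\ell}N}\,(g_t+\Delta)+a\gamma\le a\rho(g_t+\Delta)+a\gamma. \tag{A.5}$$

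We also have

$$\sqrt\ell\,\gamma\le\rho s,\qquad \gamma\le2\Delta. \tag{A.6}$$

The first inequality holds because $\eta$ and $O\ell/N$ are at most $\rho$. The second is trivial if $O=0$. Otherwise $\eta\le(p+2O\ell)/N\le2\Delta/\sigma$, so $\gamma^2=\sigma^2\eta\,O(q+\ell)/N\le2\Delta^2$.

We prove by induction that

$$e_t\le g_t+M(\Delta+a\gamma). \tag{A.7}$$

This holds at $t=0$. If it holds at $t$, then by (A.6),

$$\sqrt\ell\,e_t+s\le\sqrt\ell\,(g_t+M\Delta)+(Ma\rho+1)s\le M\big\{\sqrt\ell\,(g_t+\Delta)+s\big\}.$$

The lower bound in (8) therefore implies (6). Proposition 3 and (A.5) yield

$$\begin{aligned}e_{t+1}&\le K_1\big\{(1+a)\rho g_t+M\rho(\Delta+a\gamma)+(1+a\rho)\Delta+a\gamma\big\}\\&\le A\rho g_t+3K_1(\Delta+a\gamma),\end{aligned}$$

where we used $K_1(1+a)\le A$, $M\rho\le1$ and $a\rho\le1$. This is (A.7) at $t+1$. By (A.6), it follows that $e_t\le g_t+3Ma\Delta\le g_t+A\Delta$ for all $t$.

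Finally, let $\Delta_0\le\Delta$ be $\Delta$ with the term $\log(2/\epsilon)$ omitted. Then $T_0=\log(e_0/\Delta_0)/\log(1/\rho)$, interpreted as $-\infty$ if $e_0=0$. Since $A\rho\le\sqrt\rho$, every nonnegative $T\ge2T_0$ satisfies $g_T\le\rho^{T/2}e_0\le\Delta_0$. This proves (9). □

*Proof of Corollary 5.* Since $\Delta_0\ge\sigma/\sqrt N$, the numerator of $T_0$ is at most $(\alpha_1+\frac12)\ell$. The hypotheses also give $\rho\le3\ell N^{-(1-\alpha_2)/2}$. Thus $\log(1/\rho)\ge(1-\alpha_2)\ell/4$ once $N$ exceeds a constant depending on $\alpha_2$. For smaller $N$, the numerator is bounded above and $\log(1/\rho)\ge\log2$. □

## B Technical Lemmas

We use two textbook bounds (Vershynin, 2018, Sections 2.5 and 2.7). For an absolute constant $c_0$,

$$\mathbb Ee^{\theta\zeta}\le e^{c_0L^2\theta^2}\qquad\text{if }\ \mathbb E\zeta=0,\ \ \|\zeta\|_{\psi_2}\le L,\ \ \theta\in\mathbb R, \tag{B.1}$$

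$$\mathbb Ee^{\theta(\zeta\zeta'-\mathbb E\zeta\zeta')}\le e^{c_0L^4\theta^2}\qquad\text{if }\ \|\zeta\|_{\psi_2}\vee\|\zeta'\|_{\psi_2}\le L,\ \ |\theta|\le\frac1{c_0L^2}. \tag{B.2}$$

By the equivalence of the definitions of sub-Gaussianity in the same reference, Assumption 1 provides a constant $L$, depending only on $C_U$, such that

$$\mathbb E\exp\big((v^\top x_i)^2/L^2\big)\le2\qquad\text{whenever }\|v\|_2\le2. \tag{B.3}$$

The first lemma is the usual net argument, stated for convex functions.

**Lemma B.1.** *Let $F(u,v)$ be a random function on $\mathbb R^{j}\times\mathbb R^{j'}$ that is convex in each argument separately. Suppose that $\mathbb Ee^{F(u,v)}\le e^b$ whenever $\|u\|_2,\|v\|_2\le2$. Then, for $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\sup_{\|u\|_2,\|v\|_2\le1}F(u,v)\le b+2(j+j')+\log(1/\alpha).$$

*The same holds for a function of one argument, with $j'=0$.*

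*Proof.* By comparison of volumes, the unit sphere of $\mathbb R^j$ has a $\frac12$-net $\mathcal N$ with at most $5^j\le e^{2j}$ points. Every unit vector has inner product at least $1$ with some point of $2\mathcal N$. Hence the convex hull of $2\mathcal N$ contains the unit ball. Do the same in $\mathbb R^{j'}$. By separate convexity, the supremum is at most the maximum of $F$ over at most $e^{2(j+j')}$ fixed pairs of vectors of norm $2$. Apply Markov's inequality to $e^F$ at each pair and add the probabilities. □

**Lemma B.2.** *Under Assumptions 1 and 2, there is a constant $K\ge1$, depending only on $C_L$ and $C_U$, such that with probability at least $1-\epsilon-4/n$, the decomposition (2) holds for every $V$ and the bounds (A.1) and (A.2) hold.*

*Proof.* We apply Lemma B.1 to three kinds of function.

*The decomposition.* Consider the convex function

$$F(v)=\sum_{i=1}^N\big((v^\top x_i)^2/L^2-\ell\big)_+.$$

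Since $e^{z_+}\le1+e^z$ and $e^{-\ell}=1/N$, independence and (B.3) give

$$\mathbb Ee^{F(v)}\le(1+2/N)^N\le e^2\qquad(\|v\|_2\le2).$$

With probability at least $1-1/n$, we therefore have $F\le2+2p+\log n\le4d$ on the unit ball.

By homogeneity, it suffices to prove (2) when $\|V\|_F=1$. Write the columns of $V$ as $\sqrt{\pi_j}\,v_j$, with unit vectors $v_j$ and $\sum_j\pi_j=1$. Then $\|V^\top x_i\|_2^2=\sum_j\pi_j(v_j^\top x_i)^2$. Define $h_i\ge0$ by $h_i^2=(\|V^\top x_i\|_2^2-L^2\ell)_+$. This ensures $\|V^\top x_i\|_2\le L\sqrt\ell+h_i$, and convexity of $z\mapsto z_+$ gives

$$\|h\|_2^2\le L^2\sum_j\pi_jF(v_j)\le4L^2d.$$

Thus (2) holds for any $K\ge2L$.

*The covariances.* For $J=\mathcal I_1$ or $J=[N]$, take

$$F(u,v)=\theta\,u^\top\big(X_J^\top X_J-|J|\Sigma\big)v,\qquad \theta=\sqrt{d/|J|}\le C_0^{-1/2}.$$

For large $C_0$, (B.2) and (B.3) allow $b=c_0L^4d$ in Lemma B.1. Taking $\alpha=1/n$ and dividing by $\theta|J|$ gives

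$$\big\|X_J^\top X_J/|J|-\Sigma\big\|_2\le(c_0L^4+4)\sqrt{d/|J|}.$$

The right side is $\lesssim\rho$, and it is at most $C_L/2$ for large $C_0$. The two choices of $J$ give (A.1) with probability at least $1-2/n$.

*The noise.* For a fixed nonzero $H\in\mathbb R^{N\times j}$, take

$$F(u,v)=\frac{\theta\,u^\top H^\top\mathcal Ev}{\sigma\|H\|_2},\qquad \theta=\sqrt{j+q+\log(1/\alpha)}.$$

Independence of the entries and (B.1) allow $b=16c_0\theta^2$. Hence, with probability at least $1-\alpha$,

$$\|H^\top\mathcal E\|_2\le(16c_0+2)\,\sigma\|H\|_2\sqrt{j+q+\log(1/\alpha)}.$$

This also holds trivially for $H=0$. Apply it to each of the $N$ coordinate vectors with $\alpha=N^{-2}$, and, conditionally on $X$, to $H=X$ with $\alpha=\epsilon$. Together with $\|X\|_2\lesssim\sqrt N$, this gives (A.2) for a suitable $K$.

The failure probabilities sum to at most $1/n+2/n+1/N+\epsilon\le\epsilon+4/n$. □
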